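# Limits of Incremental Learning for Robust Sparse Mean Estimation: A Quadratic Barrier and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Chen, He, Fattahi and Hu estimate a $k$-sparse mean in $\mathbb R^d$ from $\epsilon$-corrupted, heavy-tailed samples by training a model with $2d$ parameters. They state an error of $O(\sigma\sqrt{k\epsilon})$, which a second stage improves to $O(\sigma\sqrt\epsilon)$ when the nonzero entries are large. We show that without this signal condition, the rate $\sigma\sqrt{k\epsilon}$ cannot be improved until the model has nearly quadratic size. For fixed $\epsilon$, beating it requires $\tilde\Omega(d^2/k^4)$ parameters for any convex loss or system of estimating equations. The same bound holds for parameters times iterations in any deterministic first-order method on any loss. The result is unconditional and allows exact population gradients. Conversely, some convex loss with $\tilde O(d^2)$ parameters has optimal error. Our hard distribution also refutes the stated guarantee for incremental learning: under its hypotheses, the subgradient method can have error $\Omega(\sigma\sqrt{d\epsilon})$ at every iteration.

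## 1 Introduction

Classical robust estimators minimize the average of a well-chosen loss. They are simple and cheap, but their error usually grows with the dimension. Modern estimators avoid this growth by examining a $d\times d$ covariance matrix, which is expensive when $d$ is large. We study whether a small model can have both advantages when the mean is sparse.

**Definition 1.1 (Strong contamination).** An adversary sees $n$ independent draws from a distribution $P$ and may overwrite any $\epsilon n$ of them. The estimator receives the result.

Let $\mathcal P_k$ be the class of distributions on $\mathbb R^d$ whose mean $\mu$ has at most $k$ nonzero entries, whose covariance is at most $\sigma^2I$, and which satisfy $\mathbb E|X_i-\mu_i|^3\le0.005\,\sigma^3/\sqrt\epsilon$ for every $i$. Write $\mu_{\min}$ for the smallest magnitude of a nonzero entry.

This is the class studied by Ma et al. [MCH+23]. They write the mean as $u^2-v^2$ and run a subgradient method, SubGM, on an $\ell_1$-loss. Their Theorem 4.1 states that SubGM learns the nonzero entries first and reaches error $O(\sigma\sqrt{k\epsilon})$. If $\mu_{\min}\gtrsim\sigma\sqrt\epsilon$, a second stage on the recovered support gives the optimal error $O(\sigma\sqrt\epsilon)$. This suggests a question:

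> *Can a better loss, or more over-parameterization, improve the rate $\sigma\sqrt{k\epsilon}$ or remove the signal condition?*

We show that it cannot, unless the model is nearly as large as the covariance matrix. We measure an estimator by the number $p$ of data averages that determine its output (Definition 3.1). For a convex loss, $p$ is the number of parameters. For gradient descent, it is about the number of parameters times the number of steps.

- **A quadratic barrier.** Any estimator determined by $p\lesssim\epsilon^4d^2/(k^4\log^2d)$ averages has error $\Omega(\sigma\sqrt{k\epsilon})$. The averaged functions are arbitrary and the averages are exact.
- **Sharpness of the signal condition.** The barrier holds when every nonzero entry equals $\sigma\sqrt\epsilon/40$. It disappears once $\mu_{\min}>16\sigma\sqrt\epsilon$.
- **A matching convex loss.** With $\tilde O(d^2)$ parameters, a single convex minimization has optimal error and needs no signal condition.
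- **A counterexample to incremental learning.** Theorem 4.1 of [MCH+23] is false as stated, and no stopping rule repairs it.

| Estimator | Signal condition | Averages | $\ell_2$-error |
|---|---|---|---|
| Any (Theorem 4.1) | $\mu_{\min}\ge\sigma\sqrt\epsilon/40$ | up to $\tilde\Theta(d^2/k^4)$ | $\Omega(\sigma\sqrt{k\epsilon})$ |
| Thresholding (Theorem 4.4) | none | $\tilde O(d)$ | $O(\sigma\sqrt{k\epsilon})$ |
| Convex loss (Theorem 4.4) | none | $\tilde O(d^2)$ | $O(\sigma\sqrt\epsilon)$ |
| Two stages (Theorem 4.4) | $\mu_{\min}>16\sigma\sqrt\epsilon$ | $\tilde O(d+k^2)$ | $O(\sigma\sqrt\epsilon)$ |
| SubGM (Theorem 4.5) | $\mu_{\min}\ge\sigma\sqrt{d\epsilon}$ | any number | $\Omega(\sigma\sqrt{d\epsilon})$ |

*Table 1. Worst-case errors for fixed $\epsilon$. The first four rows are at the population level. The last holds at the sample sizes of [MCH+23].*

## 2 Related Work

**Robust sparse mean estimation.** Polynomial-time estimators are known for light tails [BDLS17] and heavy tails [DKLP22]. Pensia [Pen24] obtained subquadratic time through fast correlation detection, and Iakovidis and Pensia [IP26] give quadratic and subquadratic algorithms for heavy tails. The lower bounds of [DKS17, BB20] concern the need for about $k^2$ samples. They place no restriction on estimators that have unlimited data.

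**Limits of loss minimization.** He and Simpson [HS93] showed that locally linear estimators have contamination sensitivity growing with the dimension. Lai, Rao and Vempala [LRV16] proved dimension-dependent error for the geometric median. We allow arbitrary losses, arbitrary sparsity penalties, and many auxiliary parameters. We know of no earlier bound on how many such parameters robustness requires.

**Incremental learning.** Gradient methods with small initialization often learn a few components at a time [VKR19, GSD20]. Ma et al. [MCH+23] proposed using this effect under adversarial corruption.

**Sources of our techniques.** Treating gradients as statistical queries follows [FGV17]. Our hard instance is a planted biclique, and Lemma 6.2 adapts the averaging argument of [FGR+17]. Dagan and Shamir [DS18] prove a related quadratic bound for detecting correlations with limited memory or communication. Turning a nearly invisible perturbation into an exactly invisible one echoes the impossibility of deterministic $\ell_2/\ell_2$ sparse recovery [CDD09]. Here the corrected object must remain a probability distribution, and the measurements may be unbounded. The filter in our upper bound is a variant of [DHL19], analyzed by matrix multiplicative weights [AK07].

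**Notation.** Logarithms are natural, and $\mathrm{TV}$ is total variation distance. For vectors and matrices, $\|\cdot\|$ is the Euclidean and operator norm. For functions, $\|\cdot\|_q$ is the $L_q$ norm under the stated probability measure. Squares of vectors are entrywise.

## 3 Overview of Our Approach

**Block means.** As in [MCH+23], an estimator may first replace the samples by the means of blocks of size $B$. The case $B=1$ uses the raw samples. Let $\bar P$ be the law of a clean block mean. Changing one sample can move a block mean anywhere, so the population form of Definition 1.1 is

$$\mathrm{TV}(D,\bar P)\le\epsilon B. \tag{1}$$

An estimator maps the law $D$ of the observed block mean $Y$ to an output. We allow several outputs, since a loss may have several minimizers. An error guarantee must hold for all of them.

**Definition 3.1 ($p$-average estimator).** An estimator is a *$p$-average estimator* if, for every finitely supported $D_0$, there are an output $\hat\mu$ on $D_0$ and real functions $\psi_1,\dots,\psi_p$ with the following property. Whenever $D$ is supported within the support of $D_0$ and $\mathbb E_D\psi_i=\mathbb E_{D_0}\psi_i$ for all $i$, the vector $\hat\mu$ is also an output on $D$.

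**Proposition 3.2.** The following are $p$-average estimators. In (b) and (c), $\phi$ is an arbitrary map, and we assume that a solution exists.

(a) A deterministic procedure that accesses $D$ through $p$ adaptively chosen expectations.

(b) The outputs $\phi(\theta)$, where $\theta$ solves $\mathbb E_D\,g(Y,\theta)=0$ and $g$ takes values in $\mathbb R^p$.

(c) The outputs $\phi(\theta)$, where $\theta$ minimizes $\mathbb E_D\,\ell(Y,\theta)$ over a convex set $\Theta\subseteq\mathbb R^p$, and each $\ell(y,\cdot)$ is finite and convex on an open convex set containing $\Theta$.

Part (a) covers $T$ steps of a deterministic first-order method on any loss with $N$ parameters, with $p=(N+1)T$. It therefore accounts for early stopping and implicit regularization. Part (b) covers the stationary points of a smooth nonconvex loss.

**The subgradient method.** SubGM uses $J=100\lceil\epsilon n\rceil$ blocks with means $Y_1,\dots,Y_J$. It starts at $u(0)=v(0)=\alpha\mathbf 1$, sets $\hat\mu(t)=u(t)^2-v(t)^2$, and iterates

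$$u_i\leftarrow(1+\eta\beta_i)u_i,\qquad v_i\leftarrow(1-\eta\beta_i)v_i,\qquad \beta_i=\frac1J\sum_{j=1}^J\operatorname{sign}(Y_{j,i}-\hat\mu_i). \tag{2}$$

After $T$ steps it reports the support $\{i:|\hat\mu_i(T)|\ge\alpha\}$. It is a $dT$-average estimator.

**The hard distribution.** Both negative results use one skewed random variable. Set

$$\rho=\frac\epsilon8,\qquad a=\frac{\sigma\sqrt\epsilon}{40},\qquad Z=a\Big(1-\frac\xi\rho\Big),\qquad \xi\sim\mathrm{Bernoulli}(\rho).$$

Thus $Z$ equals $a$ except for a rare negative *spike*. Direct calculation gives

$$\mathbb EZ=0,\qquad \mathbb EZ^2\le\frac{a^2}\rho\le\sigma^2,\qquad \mathbb E|Z|^3\le\frac{2a^3}{\rho^2}=\frac{0.002\,\sigma^3}{\sqrt\epsilon}. \tag{3}$$

For $S\subseteq[d]$, let $P_S$ have the constant value $a$ on $S$ and independent copies of $Z$ elsewhere. Its mean is $a\mathbf 1_S$. By (3), $P_S\in\mathcal P_k$ whenever $|S|\le k$.

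## 4 Main Result

### 4.1 The Quadratic Barrier

For $0<\epsilon\le1/2$ and $2\le k\le d$, define

$$p^\star(d,k)=\frac{\epsilon^4d^2}{2\cdot10^6\,k^4\log^2d}.$$

**Theorem 4.1 (Lower bound for every loss).** Let $B\ge1$ and $p+1\le p^\star(d,k)$. For every $p$-average estimator, there are $P\in\mathcal P_k$ with mean $\mu$ and a law $D$ with $\mathrm{TV}(D,\bar P)\le\epsilon B/2$ such that some output on $D$ satisfies

$$\|\hat\mu-\mu\|\ge\frac{\sigma\sqrt{k\epsilon}}{80}.$$

The distribution $P$ has independent coordinates, and every nonzero entry of $\mu$ equals $\sigma\sqrt\epsilon/40$. The estimator may know $k$, $\sigma$ and $\epsilon$.

**Comparison to existing results.** Statistical query lower bounds let an oracle perturb every answer, and they become vacuous as the perturbation tends to zero. Theorem 4.1 uses no perturbation. One corrupted distribution reproduces all $p$ answers exactly, which is why the theorem applies to exact minimizers. Appendix A transfers it to finite datasets.

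The theorem also limits the second stage of [MCH+23].

**Corollary 4.2.** Let $2\le s\le k\le d$ and $p+1\le p^\star(k,s)$. Every $p$-average estimator has worst-case error at least $\sigma\sqrt{s\epsilon}/80$ on $\mathcal P_k$, even if the support is known and $\mu_{\min}$ is arbitrarily large.

For fixed $\epsilon$, optimal error therefore needs $\tilde\Omega(k^2)$ averages under any signal condition.

A randomized method falls under Theorem 4.1 if the adversary knows its seed. For hidden seeds, the usual statistical query argument gives the following.

**Proposition 4.3.** Let $0<\tau\le1$ and $1\le p\le\tau^2p^\star(d,k)$. Consider a randomized procedure that adaptively requests $p$ expectations of $[-1,1]$-valued functions, each answered with adversarial error at most $\tau$. On some instance satisfying (1) with $P\in\mathcal P_k$, its error is at least $\sigma\sqrt{k\epsilon}/80$ with probability at least $0.49$.

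### 4.2 Matching Estimators

**Theorem 4.4 (Upper bounds).** Let $B=1$, $\epsilon\le1/256$, $R\ge1$ and $L=\log(2dR/\epsilon)$. Suppose $P\in\mathcal P_k$, $\|\mu\|\le R\sigma$, and $D$ satisfies (1). Given $\sigma,\epsilon,R$ and $k$, the following estimators exist.

(a) A deterministic procedure with $O(d^2L^3)$ expectations and error at most $8\sigma\sqrt\epsilon$.

(b) A deterministic procedure with $O(dL^3)$ expectations and error at most $16\sigma\sqrt{k\epsilon}$.

(c) A deterministic procedure with $O((d+k^2)L^3)$ expectations and error at most $8\sigma\sqrt\epsilon$ whenever $\mu_{\min}>16\sigma\sqrt\epsilon$.

(d) A convex loss with $O(d^2L^3)$ parameters and a linear map $\phi$ such that the minimizer $\theta$ satisfies $\|\phi(\theta)-\mu\|\le9\sigma\sqrt\epsilon$.

Fix $\epsilon$, and let $k=d^{o(1)}$ and $R=d$. The best error is then $\Theta(\sigma\sqrt{k\epsilon})$ throughout the range from $\tilde O(d)$ to $d^{2-o(1)}$ averages. At $d^{2+o(1)}$ averages it drops to $O(\sigma\sqrt\epsilon)$, which is optimal by [MCH+23, Theorem 4.3].

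The loss in (d) is very badly conditioned. Its purpose is to show that the exponent $2$ is exact even for convex losses.

### 4.3 Failure of Incremental Learning

Explicit thresholding attains the rate $\sigma\sqrt{k\epsilon}$, but SubGM does not.

**Theorem 4.5 (Counterexample).** Let $\sigma=1$, $\epsilon\le1/100$, $d\ge100$, $1\le k\le d/2$ and $0<\delta<1$. Let $n\ge4\log(d/\delta)/\epsilon$ be divisible by $J$, and fix any partition into $J$ equal blocks. There are $P\in\mathcal P_k$ with $\mu_{\min}=\sqrt{d\epsilon}$ and an adversary for which the following holds with probability at least $1-\delta$. For all $0<\eta\le1/10$, all $0<\alpha\le\sqrt\epsilon/100$ and all $T\ge0$:

- **Error.** $\|\hat\mu(T)-\mu\|\ge\sqrt{d\epsilon}/120$.
- **Support.** If the reported support contains a signal coordinate, it contains all $d$ coordinates.

For $T\ge\frac2\eta\log(1/\alpha)$, both conclusions hold even without corruption.

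These ranges contain every step size and initialization allowed for this instance by Theorem 7.1 of [MCH+23], the precise form of their Theorem 4.1. The gap is in the use of their Lemma 7.6. That lemma applies the Berry–Esseen inequality with variance equal to $\sigma^2$, whereas the theorem only assumes variance at most $\sigma^2$. A coordinate with smaller variance can satisfy the third-moment bound and still have very skewed block means.

## 5 Proof Sketch

Take $B=1$. Starting from $P_S$, the adversary inserts a spike on all coordinates of $S$ in a $\rho$ fraction of the samples. Every coordinate then has exactly the law of $Z$, as it does under $P_\emptyset$. Only the dependence among the coordinates in $S$ reveals that the true mean is nonzero.

There are about $d^2$ pairs of coordinates. For a random $S$, a fixed normalized average therefore changes by only about $k^2/d$. Over an entire $p$-dimensional space of functions, the largest change is about $\sqrt p\,k^2/d$. When this is small, the adversary can cancel all the changes with a little more corruption.

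The cancellation must keep probabilities nonnegative. By duality, we must normalize functions in $L_1$, whereas Fourier analysis controls $L_2$. We bridge the two by removing one small set, outside which all normalized functions are polynomially bounded. Hypercontractivity then costs only a logarithm.

For Theorem 4.5, note that (2) sees only signs. It learns first the coordinates whose block means agree most often in sign, regardless of their size. Almost every block mean of $Z$ is positive, although $\mathbb EZ=0$.

## 6 Proofs

### 6.1 Preliminaries

We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. We also use the Golden–Thompson inequality, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices.

For $0<r\le1/2$, let $\mathbb P=\mathrm{Bernoulli}(r)^{\otimes d}$ and $\chi(z)=(z-r)/\sqrt{r(1-r)}$. The functions $\chi_A(\omega)=\prod_{i\in A}\chi(\omega_i)$ form an orthonormal basis of $L_2(\mathbb P)$. Write $f=\sum_A\hat f(A)\chi_A$, and let $f_j$ be the part with $|A|=j$.

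**Lemma 6.1 (Hypercontractivity [OD14, Theorem 10.21]).** If $g$ has degree at most $j$ and $q>2$, then $\|g\|_q\le(q/r)^{j/2}\|g\|_2$.

**Proof of Proposition 3.2.** For (a), take the functions requested on input $D_0$. If $D$ has the same averages, the two runs agree by induction. For (b), take the coordinates of $g(\cdot,\theta_0)$, where $\theta_0$ is a solution for $D_0$.

For (c), let $\theta_0$ be a minimizer for $D_0$. The sum rule and the optimality condition for convex functions [Roc70, Theorems 23.8 and 27.4] give subgradients $g(y)\in\partial\ell(y,\theta_0)$ such that

$$\langle\mathbb E_{D_0}g,\theta-\theta_0\rangle\ge0\qquad\text{for all }\theta\in\Theta.$$

If $\mathbb E_Dg=\mathbb E_{D_0}g$, then $\mathbb E_D\ell(Y,\theta)-\mathbb E_D\ell(Y,\theta_0)\ge\langle\mathbb E_Dg,\theta-\theta_0\rangle\ge0$. So $\theta_0$ is also a minimizer for $D$. ∎

### 6.2 Proof of Theorem 4.1

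Fix $k$ disjoint groups of coordinates, each of size $m=\lfloor d/k\rfloor\ge d/(2k)$. Let $S$ contain one independent uniform element from each group.

Define $\mathbb Q_S$ by drawing $\omega\sim\mathbb P$ and overwriting all coordinates in $S$ with a single fresh $\mathrm{Bernoulli}(r)$ bit. Put

$$\Delta_S(f)=\mathbb E_{\mathbb Q_S}f-\mathbb E_{\mathbb P}f,\qquad \kappa=\frac{22k^2\log d}{rd}.$$

**Lemma 6.2 (One average).** Suppose $d\ge3$ and $\kappa\le r$. If $\|f\|_1\le1$ and $\|f\|_\infty\le d^2$ under $\mathbb P$, then $\mathbb E_S\,\Delta_S(f)^2\le\kappa^2$.

*Proof.* Let $q=2\log d$, with conjugate exponent $q'$. Then $\|f\|_{q'}\le\|f\|_1^{1/q'}\|f\|_\infty^{1/q}\le e$. Since $\|f_j\|_2^2=\langle f,f_j\rangle\le\|f\|_{q'}\|f_j\|_q$, Lemma 6.1 gives

$$\|f_j\|_2\le e\,(q/r)^{j/2}. \tag{4}$$

Under $\mathbb Q_S$, the mean of $\chi_A$ is zero unless $A\subseteq S$. In that case it equals $c_{|A|}$, where $c_j=\mathbb E\chi^j$. We have $c_1=0$. Since $|\chi|\le r^{-1/2}$ and $\mathbb E\chi^2=1$, we also have $|c_j|\le r^{1-j/2}$ for $j\ge2$. Hence

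$$\Delta_S(f)=\sum_{j=2}^kc_j\sum_{A\subseteq S,\ |A|=j}\hat f(A).$$

A fixed set of size $j$ lies in $S$ with probability at most $m^{-j}$. By Cauchy–Schwarz,

$$\mathbb E_S\Big(\sum_{A\subseteq S,\ |A|=j}\hat f(A)\Big)^2\le\binom kjm^{-j}\|f_j\|_2^2\le\Big(\frac{2k^2}d\Big)^j\|f_j\|_2^2.$$

Set $\gamma^2=4k^2\log d/(r^2d)$. The assumption $\kappa\le r$ gives $\gamma\le1/2$. The triangle inequality and (4) now yield

$$\big(\mathbb E_S\,\Delta_S(f)^2\big)^{1/2}\le er\sum_{j\ge2}\gamma^j\le2er\gamma^2\le\kappa.\qquad∎$$

**Lemma 6.3 (Exact matching).** Suppose $d\ge3$ and $\sqrt{p+1}\,\kappa\le\rho\le r$. For any $p$ functions on $\{0,1\}^d$, there are a set $S$ of size $k$ and a probability measure $\mathbb D$ such that $\mathrm{TV}(\mathbb D,\mathbb Q_S)\le3\rho$ and all $p$ functions have the same means under $\mathbb D$ and $\mathbb P$.

*Proof.* Let $V$ be the span of the given functions and the constant $1$, with the $L_1(\mathbb P)$ norm.

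*Step 1: remove a small set.* Take an Auerbach basis of $V$, and let $F$ be the sum of the absolute values of its elements. Then $\mathbb E_{\mathbb P}F\le p+1$, and $|f|\le\|f\|_1F$ pointwise for every $f\in V$.

Put $G=\{F\le(p+1)/\rho\}$. Markov's inequality gives $\mathbb P(G^c)\le\rho$. Since $\kappa\ge1/d$, we have $(p+1)/\rho\le\rho/\kappa^2\le d^2$. Lemma 6.2 therefore gives

$$\mathbb E_S\,\Delta_S(f\mathbf 1_G)^2\le\kappa^2\|f\|_1^2\qquad\text{for all }f\in V. \tag{5}$$

*Step 2: choose one set for all functions.* As $f$ ranges over $V$, the maps $S\mapsto\Delta_S(f\mathbf 1_G)$ form a space of dimension at most $p+1$. Let $(e_i)$ be a basis of this space that is orthonormal for the law of $S$.

Since $\mathbb E_S\sum_ie_i(S)^2\le p+1$, some $S$ has $\sum_ie_i(S)^2\le p+1$. Fix this $S$. Expanding in the basis and using Cauchy–Schwarz with (5), we obtain

$$|\Delta_S(f\mathbf 1_G)|\le\sqrt{p+1}\,\kappa\|f\|_1\le\rho\|f\|_1\qquad\text{for all }f\in V. \tag{6}$$

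Taking $f=1$ shows that $\mathbb Q_S(G)\ge1-2\rho$.

*Step 3: cancel the remaining differences.* By (6) and the Hahn–Banach theorem, there is a function $h$ with $\|h\|_\infty\le\rho$ such that $\mathbb E_{\mathbb P}[hf]=\Delta_S(f\mathbf 1_G)$ for all $f\in V$. Define

$$\mathbb D=(1-\rho)\big(\mathbf 1_G\,\mathbb Q_S+\mathbf 1_{G^c}\,\mathbb P-h\,\mathbb P\big)+\rho\,\mathbb P.$$

Because $|h|\le\rho$, we have $\mathbb D\ge(1-\rho)\mathbf 1_G\,\mathbb Q_S\ge0$. For $f\in V$, the integral of $f$ against the measure in parentheses is

$$\mathbb E_{\mathbb Q_S}[f\mathbf 1_G]+\mathbb E_{\mathbb P}[f\mathbf 1_{G^c}]-\Delta_S(f\mathbf 1_G)=\mathbb E_{\mathbb P}f.$$

Thus $\mathbb D$ and $\mathbb P$ agree on $V$. In particular, $\mathbb D$ has total mass one. Finally, $\mathbb D$ and $\mathbb Q_S$ share mass at least $(1-\rho)(1-2\rho)\ge1-3\rho$. ∎

**Proof of Theorem 4.1.** Let $D_0=\bar P_\emptyset$, which has finite support. Take $\hat\mu$ and $\psi_1,\dots,\psi_p$ from Definition 3.1. We will find a set $S$ of size $k$ and a law $D$ on the support of $D_0$ such that

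$$\mathbb E_D\psi_i=\mathbb E_{D_0}\psi_i\ \text{ for all }i,\qquad \mathrm{TV}(D,\bar P_S)\le\epsilon B/2. \tag{7}$$

This suffices, because $\hat\mu$ is then an output for both $(P_\emptyset,D_0)$ and $(P_S,D)$. Their true means are $a\sqrt k$ apart, so one of the two errors is at least $a\sqrt k/2=\sigma\sqrt{k\epsilon}/80$.

If $B>2/\epsilon$, then $D=D_0$ satisfies (7). Assume $B\le2/\epsilon$.

Let $\omega_i$ indicate that coordinate $i$ has a spike somewhere in the block. Under $P_\emptyset$, the vector $\omega$ has law $\mathbb P$ with

$$r=1-(1-\rho)^B,\qquad \rho\le r\le B\rho\le1/4.$$

Let $K$ be the conditional law of the block mean given $\omega$, so that $D_0=\mathbb PK$. This kernel acts independently on the coordinates, and it returns $a$ wherever $\omega_i=0$. Consequently, $\mathbb Q_SK$ conditioned on the common bit being zero equals $\bar P_S$. Hence

$$\mathrm{TV}(\mathbb Q_SK,\bar P_S)\le r. \tag{8}$$

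Since $r\ge\epsilon/8$, the definition of $p^\star$ gives

$$\sqrt{p^\star}\,\kappa=\frac{22\,\epsilon^2}{\sqrt{2\cdot10^6}\;r}\le\frac\epsilon8=\rho. \tag{9}$$

Also, $p^\star\ge1$ forces $d\ge3$. Apply Lemma 6.3 to the functions $\omega\mapsto\mathbb E[\psi_i(Y)\mid\omega]$, and set $D=\mathbb DK$. The averages match. By (8),

$$\mathrm{TV}(D,\bar P_S)\le3\rho+r\le4B\rho=\epsilon B/2.$$

This proves (7). ∎

**Proof of Corollary 4.2.** Embed $\mathbb R^k$ in $\mathbb R^d$ by $y\mapsto(y+M\mathbf 1,0)$, with $M>0$ arbitrary. Run the estimator, keep its first $k$ coordinates, and subtract $M\mathbf 1$. This is a $p$-average estimator on $\mathbb R^k$ with no larger error. Apply Theorem 4.1 with dimension $k$ and sparsity $s$. The embedded means have support $[k]$ and $\mu_{\min}\ge M$. ∎

**Proof of Proposition 4.3.** If $B>2/\epsilon$, the law $D_0$ satisfies (1) for both $P_\emptyset$ and $P_S$, and the claim follows. Otherwise, use the instances $(P_\emptyset,D_0)$ and $(P_S,\mathbb Q_SK)$, which satisfy (1) by (8). The oracle returns the $D_0$-expectation whenever that answer is allowed.

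Fix the seed, and consider the $p$ requests made on $D_0$. By Lemma 6.2, Markov's inequality and (9), the probability over $S$ that some answer is disallowed is at most $p\kappa^2/\tau^2\le\rho^2\le0.01$. Averaging over seeds, there is a fixed $S$ for which the two outputs agree with probability at least $0.99$. When they agree, one of the two errors is at least $a\sqrt k/2$. So one instance has this error with probability at least $0.49$. ∎

### 6.3 Proof of Theorem 4.4

Rescale so that $\sigma=1$.

**Part (a).** Suppose we know a center $c$ with $\|c-\mu\|\le b$, where $b\ge1$. We construct $c'$ with $\|c'-\mu\|\le8b\sqrt\epsilon$.

Write $y=x-c$, so that $\mathbb E_P[yy^\top]\preceq2b^2I$. We maintain a weight function $w(x)\in[0,1]$ and a number $\lambda$ satisfying

$$\mathbb E_D[w\,yy^\top]\preceq\lambda I. \tag{10}$$

Start with $\lambda=\lambda_0=2db^2/\epsilon$ and $w=\exp(-\|y\|^2/\lambda_0)$. Then (10) holds, and $\mathbb E_P(1-w)\le\epsilon$.

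While $\lambda\ge16b^2$, do the following. For $t=1,\dots,N$, where $N=\lceil8\log(2d)\rceil$, set

$$U_t=\frac{\exp(\sum_{s<t}M_s/\lambda)}{\operatorname{tr}\exp(\sum_{s<t}M_s/\lambda)},\qquad w_t=w\exp\Big(-\frac{16\epsilon}\lambda\,y^\top U_ty\Big),\qquad M_t=\mathbb E_D[w_t\,yy^\top].$$

By (10), $0\preceq M_t\preceq\lambda I$. The function $w_t\,y^\top U_ty$ takes values in $[0,\lambda/(16\epsilon)]$, and $\mathrm{TV}(D,P)\le\epsilon$. Therefore

$$\operatorname{tr}(U_tM_t)\le2b^2+\lambda/16\le3\lambda/16.$$

For $0\preceq A\preceq I$ we have $e^A\preceq I+2A$. By Golden–Thompson, each step multiplies $\operatorname{tr}\exp(\sum_sM_s/\lambda)$ by at most $1+3/8$. Hence

$$\Big\|\sum_tM_t\Big\|\le\lambda\Big(\log d+\frac{3N}8\Big)\le\frac{\lambda N}2.$$

Replace $w$ by $\frac1N\sum_tw_t$ and $\lambda$ by $\lambda/2$. This preserves (10) and lowers $\mathbb E_Pw$ by at most $32\epsilon b^2/\lambda$, where $\lambda$ is the old value. These losses form a geometric series with sum at most $4\epsilon$. At termination,

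$$\mathbb E_D[w\,yy^\top]\preceq16b^2I,\qquad \mathbb E_P(1-w)\le5\epsilon.$$

Set $c'=c+\mathbb E_D[wy]$. Let $H=P\wedge D$, which has mass at least $1-\epsilon$. Then

$$c'-\mu=\int wy\,d(D-H)-\int y\,d(P-wH).$$

The measure $w(D-H)$ is at most $wD$ and has mass at most $\epsilon$. The measure $P-wH$ is at most $P$ and has mass at most $6\epsilon$. Both are nonnegative. Applying Cauchy–Schwarz in each unit direction gives

$$\|c'-\mu\|\le\sqrt{16b^2\epsilon}+\sqrt{12b^2\epsilon}\le8b\sqrt\epsilon\le b/2.$$

Start at $c=0$, and repeat with $b=2^{\lceil\log_2R\rceil},\dots,2,1$. The final error is at most $8\sqrt\epsilon$. Each of the three nested loops has $O(L)$ rounds, and each matrix costs at most $d^2$ expectations. This argument uses only the bounds on the covariance and on $\|\mu\|$.

**Parts (b) and (c).** Apply (a) to each coordinate separately, and replace every estimate of magnitude at most $8\sqrt\epsilon$ by zero. All coordinates outside the support become zero. Each of the others has error at most $16\sqrt\epsilon$. This proves (b).

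If $\mu_{\min}>16\sqrt\epsilon$, the surviving coordinates are exactly the support. Applying (a) to them proves (c). On any input where more than $k$ coordinates survive, the procedure stops and returns zero.

**Part (d).** List the answers in (a) as $\theta_1,\dots,\theta_p$, storing only the upper triangle of each matrix. The schedule of $b$ and $\lambda$ does not depend on the data. So the answers solve a fixed triangular system

$$\theta_i=\mathbb E_D\,\psi_i(X,\theta_1,\dots,\theta_{i-1}),$$

and the final center is a linear function $\phi(\theta)$.

For every $\theta$, each $\psi_i$ is a monomial in $y$ of degree at most two, multiplied by $\exp(-\|y\|^2/\lambda_0)$ and by factors in $[0,1]$. Hence $|\psi_i|\le C$ for some $C$ independent of $x$ and $\theta$.

The centers and the matrices $U_t$ depend smoothly on $\theta$. On the box $(-C-2,C+2)^p$, the first two $\theta$-derivatives of $\psi_i$ are bounded by a polynomial in $\|y\|$ times the Gaussian factor. They are therefore bounded uniformly in $x$. Define

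$$\ell(x,\theta)=\sum_{i=1}^p\zeta_i\big(\theta_i-\psi_i(x,\theta_1,\dots,\theta_{i-1})\big)^2,\qquad \Theta=[-C-1,C+1]^p,$$

with positive weights $\zeta_i$ chosen successively.

Suppose the first $i-1$ terms are strongly convex in their variables on the open box, uniformly in $x$. The Hessian of term $i$ has $(i,i)$ entry $2\zeta_i$, and its other entries are $O(\zeta_i)$. In the combined Hessian, the Schur complement of that entry is the previous Hessian plus $O(\zeta_i)$. For small $\zeta_i$, the first $i$ terms are thus uniformly strongly convex. By induction, $\ell(x,\cdot)$ is strongly convex.

Now fix $\gamma>0$. Uniformly in $D$ and $\theta\in\Theta$,

$$\frac{\partial}{\partial\theta_i}\mathbb E_D\ell=2\zeta_i(\theta_i-\mathbb E_D\psi_i)+O\Big(\sum_{j>i}\zeta_j\Big).$$

Let the weights decrease fast enough that the last term has magnitude below $\gamma\zeta_i$. If $\theta_i-\mathbb E_D\psi_i>\gamma$, the derivative is positive and $\theta_i>-C$. Decreasing $\theta_i$ then lowers the loss within $\Theta$. The opposite sign is symmetric.

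So the minimizer satisfies every equation of the triangular system to within $\gamma$. The functions $\psi_i$ are uniformly Lipschitz, so induction on $i$ puts the minimizer within $C'\gamma$ of the exact solution, with $C'$ independent of $D$ and of the weights. Choose $\gamma$ so that $\phi(\theta)$ changes by at most $\sqrt\epsilon$. ∎

### 6.4 Proof of Theorem 4.5

Let the first $k$ coordinates equal the constant $M=\sqrt{d\epsilon}$. Let the remaining *null* coordinates be independent copies of $Z$. By (3), this distribution belongs to $\mathcal P_k$.

The adversary changes one sample in each of $\lfloor\epsilon n\rfloor$ blocks, so that the first $k$ coordinates of those block means equal $-1$. It leaves the null coordinates unchanged.

The number of spikes in a null coordinate is $\mathrm{Binomial}(n,\epsilon/8)$. By the Chernoff bound, it exceeds $\epsilon n/2$ with probability at most $e^{-\epsilon n/4}$. With probability at least $1-\delta$, every null coordinate therefore has at most $\epsilon n/2\le\lfloor\epsilon n\rfloor$ spikes. We work on this event.

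Set $\beta^\circ=1-2\lfloor\epsilon n\rfloor/J\ge0.98$. A block without a spike has mean exactly $a$. By (2):

- a null coordinate with $\hat\mu_i<a$ has $\beta_i\ge\beta^\circ$;
- a signal coordinate with $0\le\hat\mu_i<M$ has $\beta_i=\beta^\circ$.

**A null coordinate that reaches $a$ stays at least $a/2$.** The factors $u_i$ and $v_i$ stay positive, and $u_iv_i\le\alpha^2$ throughout. If $\hat\mu_i\ge a$, then $v_i^2\le u_iv_i\le\alpha^2\le a/2$. The next value of $\hat\mu_i$ is at least

$$(1-\eta)^2u_i^2-(1+\eta)^2v_i^2=(1-\eta)^2\hat\mu_i-4\eta v_i^2\ge0.81a-0.2a\ge a/2.$$

If $\hat\mu_i<a$, then $\beta_i>0$ and $\hat\mu_i$ increases. These two facts prove the claim.

**A null coordinate that has not reached $a$ is ahead of every signal.** Suppose $\hat\mu_i(t)<a$ for all $t\le T$, and let $j\le k$. Induction on $t\le T$ gives

$$u_j(t)=\alpha(1+\eta\beta^\circ)^t\le u_i(t),\qquad v_j(t)=\alpha(1-\eta\beta^\circ)^t\ge v_i(t).$$

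Indeed, these relations imply $0\le\hat\mu_j(t)\le\hat\mu_i(t)<a<M$, so $\beta_j=\beta^\circ\le\beta_i$ in the next update.

**Putting the cases together.** If every null coordinate has reached $a$ by time $T$, the error is at least

$$\frac a2\sqrt{d-k}\ge\frac{\sqrt{d\epsilon}}{120}.$$

Otherwise, every signal estimate is below $a$, and the error is at least $M-a\ge\sqrt{d\epsilon}/2$.

All signal estimates are equal. Each null estimate is either at least $a/2>\alpha$, or at least the magnitude of the signal estimates. This proves the statement about the support.

Finally, let $T\ge\frac2\eta\log(1/\alpha)$. A null coordinate that stayed below $a$ would satisfy $v_i(T)^2\le\alpha^2$ and

$$u_i(T)^2\ge\alpha^2(1+0.98\eta)^{2T}\ge\alpha^2e^{\eta T}\ge1.$$

This gives $\hat\mu_i(T)>a$, a contradiction. So every null coordinate has reached $a$, whether or not the adversary acts. ∎

## 7 Conclusion

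Without a signal condition, the rate $\sigma\sqrt{k\epsilon}$ proposed in [MCH+23] is the best available to estimators determined by $p$ averages, from nearly linear to nearly quadratic $p$. Their signal condition is necessary up to a constant factor for doing better in that range. Their subgradient method does not attain the rate under the stated assumptions, although explicit thresholding does when $\sigma$ is known.

Our threshold is tight in its exponent of $d$ for fixed $\epsilon$ and $k=d^{o(1)}$. We have not determined its exact dependence on $k$, $\epsilon$ or $\log d$. Theorem 4.1 is not a running-time bound for arbitrary algorithms, and it does not cover methods that combine hidden randomness with exact averages.

## Appendix A: From Populations to Finite Datasets

Fix a $p$-average estimator and a block size $B$, both independent of $n$, and apply the estimator to the empirical law of the block means. Assume $p+1\le p^\star(d,k)$. Suppose that $\epsilon$ is rational and that the functions $\psi_i$ take rational values, as they do in finite-precision computation.

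For the set $S$ found above, the conditions (7) define a nonempty polytope with rational coefficients. We may therefore choose $D$ with rational probabilities. Let the number of blocks $J$ tend to infinity through multiples of a common denominator of $D$ and $D_0$.

Under $P_S$, the empirical law of the clean block means is within $\epsilon B/2$ of $\bar P_S$ with probability tending to one, because the support is finite. It is then within $\epsilon B$ of $D$. By changing one sample in each of at most $\epsilon BJ=\epsilon n$ blocks, the adversary makes the empirical law exactly $D$. In the same way, it turns a sample from $P_\emptyset$ into one whose empirical law is exactly $D_0$.

Thus, under Definition 1.1, the error in Theorem 4.1 occurs with probability tending to one along an infinite sequence of sample sizes. No better guarantee can hold for all sufficiently large $n$.
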